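\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Attracting Sets of Score-Based Sampling Processes]{A Short Proof of the Attracting Set Theorem \\for Score-Based Diffusion Models with Multiplicative Noise Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
A score-based diffusion model with multiplicative noise conditioning cannot in general represent the true score, yet it produces good samples. Kim (2026) accounted for this by proving that the deterministic part of the sampling process has attracting sets in regions where a smoothed data density is high. We give a short, self-contained proof of this theorem under the same hypotheses. The proof examines a point of least density in a compact invariant set, and it needs neither asymptotics of special functions nor estimates of entrance times. We also give short proofs of the accompanying theorems on global existence, convergence to critical points, and overfitting. The last of these was stated for $d+\alpha>0$, where $d$ is the dimension and $\alpha$ is the conditioning exponent. We prove it in a stronger form for $d+\alpha>1$, and show that it is false in the remaining range.
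\end{abstract}

\maketitle

\section{Introduction}
Score-based generative models \cite{SE19, SSKKEP} perturb the data with Gaussian noise of many magnitudes $\sigma_t$, and train a neural network to approximate the {\it score}, or logarithmic gradient, of each perturbed density. Song and Ermon \cite{SE20} found that it is enough in practice to train a network $s_\theta(x)$ that never sees the noise magnitude, and to divide its output by $\sigma_t$. The usual justification of the samplers does not cover such a model, since the score is in general not of this product form. In this paper, we simplify the theory that Kim \cite{Kim} developed for this situation.

Kim considered models of the form $\sigma_t^{-\alpha}s_\theta(x)$ on $\R^d$, computed the minimizer $s_*$ of the training objective, and reduced the deterministic part of two samplers to
\[
\dot x=s_*(x)+e(x),\qquad e:=s_\theta-s_*.
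\]
The field $s_*$ is a positive multiple of $\nabla L$, where $L$ is an unnormalized smoothing of the data distribution. Four theorems about this system are given in \cite{Kim}. We regard \cite[Theorem 4.2]{Kim} as the main one, because it describes where an imperfectly trained model sends its samples: under an explicit condition on $e$, a whole component of $\{L>a\}$ is drawn to a compact attracting set inside $\{L\geq b\}$. The other three concern global existence, the case $e\equiv0$, and overfitting. We treat all four, and we know of no proofs of them other than those in \cite{Kim}.

Similar gradient structures appear in several related settings. For $\alpha=2$, the field $s_*$ is a mean shift vector, whose relation to the gradient of a kernel density estimate is classical \cite{Cheng}. Networks without a noise input are related to Riemannian gradient flows in \cite{SDM}, and to optimization on a fixed Gaussian mixture landscape in \cite{ZZW}. In \cite{QHN}, the optimal residual for blind denoising is written as a positive multiple of a gradient. Memorization of the training data by the exact time-dependent score is analyzed in \cite{BDKOS}.

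In Sections \ref{sec-2} and \ref{sec-3}, we recall the model and the samplers. Our first simplification is to write $L$ as one integral over a compact set of noise magnitudes and data points. Smoothness, decay and linear growth can then be read from the integrand. In \cite{Kim}, these properties come from five lemmas on incomplete gamma-type integrals and a proposition on the limit of $|s_*(x)|/|x|$.

In Section \ref{sec-4}, we state the four theorems, numbered as in \cite{Kim}. The original proof of the main theorem has six steps. It bounds the time needed to pass from one level of $L$ to another, and then applies a proposition of Ruelle \cite{Ruelle}. Our second simplification replaces this with one observation: at a minimum point of $L$ on a compact invariant set, the derivative of $L$ along the flow is zero. For the overfitting theorem, a change of scale replaces the explicit estimates. It also reveals that the statement in \cite{Kim} needs the hypothesis $d+\alpha>1$, which always holds for the choice $\alpha=1$ of \cite{SE20}.

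The function $L$, the use of its superlevel sets, and the use of its concavity near a training point are due to Kim. The dynamical ideas are classical. Attracting sets are obtained from trapping regions in \cite{Conley, Ruelle}, the comparison of a Liapunov function on an attractor with its values at stationary points is familiar from gradient systems \cite[Chapter 7]{CL}, and our proof for $e\equiv0$ is LaSalle's argument \cite{LaSalle}. We write these arguments out in full. Only calculus, compactness, and the basic existence, uniqueness and continuous dependence theory of ODEs are assumed.

\section{Describing the trained model}\label{sec-2}
In this section, we recall where the field $s_*$ comes from and fix our notation.

\subsection{Weighted objective}
Let $\mu_\mathrm{data}$ be a compactly supported probability measure on $\R^d$, and let $p_r$ be the density of its convolution with $\mathcal N(0,r^2I)$. Let $\sigma_t^2=\int_0^tg(\eta)^2d\eta$ for a positive bounded measurable function $g$, and let $0<\varepsilon<T<\infty$. Up to an additive constant, the objective considered in \cite{Kim} is
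\begin{equation}\label{loss}
\int_\varepsilon^T\int_{\R^d}\big|\sigma_t^{-\alpha}s_\theta(x)-\nabla\log p_{\sigma_t}(x)\big|^2p_{\sigma_t}(x)\,dx\,g(t)^2dt.
\end{equation}

\subsection{Gradient form of the minimizer}
Put $n:=d+\alpha$, and consider the finite measure
\[
d\nu(u,y):=u^{\frac n2-2}\,du\,d\mu_\mathrm{data}(y)
\quad\mbox{on the compact set}\quad
[\sigma_T^{-2},\sigma_\varepsilon^{-2}]\times\operatorname{supp}\mu_\mathrm{data}.
\]
We define
\begin{equation}\label{defs}
L(x):=\int \ee^{-\frac{u|x-y|^2}{2}}d\nu,\qquad
\tilde L(x):=\int u^{\frac\alpha2}\ee^{-\frac{u|x-y|^2}{2}}d\nu,\qquad
s_*:=\frac{\nabla L}{\tilde L}.
\end{equation}
The integrands are positive and smooth, and the domain of integration is compact. Hence $L$ and $\tilde L$ are positive and smooth, $s_*$ is smooth, and
\begin{equation}\label{grad}
\nabla L(x)=\int u\,(y-x)\,\ee^{-\frac{u|x-y|^2}{2}}d\nu.
\end{equation}
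In \cite{Kim}, $L$ and $\tilde L$ are denoted by $L_{\sigma_\varepsilon}^{\sigma_T}(\frac{d+\alpha}{2}-1,\cdot)$ and $L_{\sigma_\varepsilon}^{\sigma_T}(\frac{d+2\alpha}{2}-1,\cdot)$, and \eqref{grad} shows that our $s_*$ is the field defined there.

After the substitution $u=\sigma_t^{-2}$ and completion of the square, \eqref{loss} becomes
\[
(2\pi)^{-\frac d2}\int_{\R^d}\tilde L(x)\,|s_\theta(x)-s_*(x)|^2dx+\mathrm{const}.
\]
This is \cite[Proposition 2.1]{Kim}. We mention it only as motivation, since everything below is derived from the definition \eqref{defs}.

\section{Reduction of the sampling methods}\label{sec-3}
In this section, we recall from \cite{Kim} how the samplers lead to an autonomous system. With the model $\sigma_t^{-\alpha}s_\theta$ in place of the score, Langevin dynamics at a noise magnitude $\sigma$ \cite{SE19} and the probability flow ODE \cite{SSKKEP} read
\[
dX_t=\sigma^{-\alpha}s_\theta(X_t)dt+\sqrt2\,dW_t
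\qquad\mbox{and}\qquad
dX_t=\tfrac12g(T-t)^2\sigma_{T-t}^{-\alpha}s_\theta(X_t)dt.
\]
Each drift is $s_\theta$ times a positive factor that does not depend on the position. Dropping the Brownian term and absorbing this factor into the time variable, we arrive at
\begin{equation}\label{system}
\frac{dx}{dt}=s_*(x)+e(x),\qquad e:=s_\theta-s_*.
\end{equation}
The derivative of $L$ along solutions of \eqref{system} is the function
\begin{equation}\label{Ldot}
\dot L:=\langle\nabla L,s_*+e\rangle=\tilde L\,\big(|s_*|^2+\langle s_*,e\rangle\big).
\end{equation}

\section{Behavior of the autonomous system}\label{sec-4}
In this section, we study \eqref{system}, first for a general data distribution and then for a finite training set.

\subsection{Attraction to regions of high density}
Our standing hypotheses are those of \cite[Assumption 4.1]{Kim}.

\begin{assumption}\label{A}
We have $\alpha\in\R$ and $0<\sigma_\varepsilon<\sigma_T<\infty$, the support of $\mu_\mathrm{data}$ is compact, and $e:\R^d\to\R^d$ is a locally Lipschitz map for which $|e(x)|/(1+|x|)$ is bounded.
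\end{assumption}

The next proposition contains all the estimates that the main theorem requires.

\begin{proposition}\label{Pbasic}
Under Assumption \ref{A}, the set $\{L\geq c\}$ is compact for every $c>0$, and $|s_*(x)|/(1+|x|)$ is bounded.
\end{proposition}
\begin{proof}
The function $L$ is continuous, and $L(x)\to0$ as $|x|\to\infty$ by dominated convergence. This proves the first claim. On the compact support of $\nu$ we have $u|y-x|\leq C(1+|x|)u^{\alpha/2}$, with $C$ independent of $x$. Hence \eqref{grad} gives $|\nabla L(x)|\leq C(1+|x|)\tilde L(x)$.
\end{proof}

\begin{theorem}\label{Texist}
Under Assumption \ref{A}, for every $x_0\in\R^d$ the system \eqref{system} has a unique solution with $x(0)=x_0$, and this solution is defined for all $t\in\R$.
\end{theorem}
\begin{proof}
The field $s_*+e$ is locally Lipschitz, so there is a unique maximal solution. By Proposition \ref{Pbasic} the field has at most linear growth, so $\frac{d}{dt}\log(1+|x(t)|^2)$ is bounded. This excludes blow-up in both time directions.
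\end{proof}

We write $\{\phi_t\}_{t\in\R}$ for the resulting flow, and call a set $S$ {\it invariant} if $\phi_t(S)=S$ for all $t\in\R$. We use the same notion of attraction as \cite{Kim}.

\begin{definition}\label{Dattract}\cite{Ruelle}
An {\rm attracting set} is a closed invariant set $\Lambda$ that has a neighborhood $U$ with the following two properties:
\begin{enumerate}
\item[(i)] each neighborhood of $\Lambda$ contains $\phi_t(U)$ for all large $t$;
\item[(ii)] $\bigcap_{t\geq\tau}\phi_t(U)=\Lambda$ for every $\tau\in\R$.
\end{enumerate}
Its {\rm basin of attraction} is $\bigcup_{t\in\R}\phi_t^{-1}(U)$.
\end{definition}

We can now state the main theorem. It is \cite[Theorem 4.2]{Kim}, with the attracting set identified as the set of points whose entire trajectory lies in $A$.

\begin{theorem}\label{Tattract}
Suppose that Assumption \ref{A} holds and that $0<a<b<\infty$. Let $\Gamma$ be a path component of $\{L>a\}$, and put
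\[
A:=\Gamma\cap\{L\geq b\},\qquad E:=\{x\in\R^d:|s_*(x)|^2\leq-\langle s_*(x),e(x)\rangle\}.
\]
If $(\Gamma\setminus A)\cap E=\varnothing$, then
\[
\Lambda:=\bigcap_{t\in\R}\phi_t(A)\subset A
\]
is a non-empty compact attracting set of \eqref{system}, and $\Gamma$ lies in its basin of attraction.
\end{theorem}
\begin{proof}
By \eqref{Ldot}, the hypothesis says that $\dot L>0$ on $\Gamma\setminus A$. For $a<c<b$, trajectories therefore cannot leave $\Gamma\cap\{L\geq c\}$, and the images of this set shrink to a compact invariant set. At a minimum point of $L$ on the invariant set we have $\dot L=0$. So this point lies in $A$, and then so does the whole invariant set. The complete argument is in Appendix \ref{Pattract}.
\end{proof}

For a perfectly trained model, $E$ is the set of critical points of $L$, and it attracts every trajectory.

\begin{theorem}\label{Tcritical}
Suppose that Assumption \ref{A} holds with $e\equiv0$. Then for every $x\in\R^d$, the distance from $\phi_t(x)$ to $\{\nabla L=0\}$ tends to zero as $t\to\infty$.
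\end{theorem}
\begin{proof}
Here $\dot L=|\nabla L|^2/\tilde L\geq0$. So the forward trajectory stays in the compact set $\{L\geq L(x)\}$, and $L(\phi_t(x))$ has a finite limit $\ell$. If $\phi_{t_j}(x)\to z$ with $t_j\to\infty$, then $L(\phi_t(z))=\lim_jL(\phi_{t+t_j}(x))=\ell$ for all $t$. Thus $\dot L(z)=0$, that is, $\nabla L(z)=0$. Every limit point of the bounded trajectory is therefore critical, which proves the claim.
\end{proof}

\subsection{Equilibria near the training data}
Let $\mathcal X=\{x_1,\dots,x_N\}$ consist of $N$ distinct points of $\R^d$. We take the uniform distribution on $\mathcal X$ in place of $\mu_\mathrm{data}$ in \eqref{defs}, and consider
\begin{equation}\label{train}
\frac{dx}{dt}=s_*(x).
\end{equation}
By \eqref{grad}, the equilibria of \eqref{train} are the zeros of
\begin{equation}\label{sum}
N\nabla L(x)=\sum_{j=1}^N(x_j-x)\int_{\sigma_T^{-2}}^{\sigma_\varepsilon^{-2}}u^{\frac n2-1}\ee^{-\frac{u|x-x_j|^2}{2}}du.
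\end{equation}
In \cite[Theorem 4.4]{Kim}, the conclusion below is asserted, with asymptotic stability, for $n>0$ and $0<k<\sqrt{2(n+2)/(3n)}$. We need no upper bound on $k$, but we do need $n>1$.

\begin{theorem}\label{Toverfit}
Let $d+\alpha>1$, $k>0$ and $\sigma_T>0$. There is $\delta=\delta(d,\alpha,\sigma_T,k,\mathcal X)\in(0,\sigma_T)$ such that, for $0<\sigma_\varepsilon<\delta$ and $1\leq i\leq N$, the ball $\{|x-x_i|<k\sigma_\varepsilon\}$ contains exactly one equilibrium of \eqref{train}. This equilibrium is exponentially stable.
\end{theorem}
\begin{proof}
We set $x=x_i+\sigma_\varepsilon z$ and multiply \eqref{sum} by $\sigma_\varepsilon^{n-1}$. As $\sigma_\varepsilon\to0$, only the term $j=i$ survives. It converges to an inward radial field with a single nondegenerate zero, and this zero persists under small $C^1$ perturbations. The complete argument is in Appendix \ref{Poverfit}.
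\end{proof}

In the rest of the range stated in \cite{Kim}, the conclusion is false.

\begin{proposition}\label{Pcounter}
Let $0<d+\alpha\leq1$, $k>0$ and $\sigma_T>0$. There is a finite set $\mathcal X$ such that, for all sufficiently small $\sigma_\varepsilon$, the system \eqref{train} has no equilibrium in $\{|x-x_1|<k\sigma_\varepsilon\}$.
\end{proposition}
\begin{proof}
On this ball, the term $j=1$ of \eqref{sum} is $O(\sigma_\varepsilon^{1-n})$ and hence bounded. It is outweighed if enough training points lie on one side of $x_1$. The computation is in Appendix \ref{Pcounterproof}.
\end{proof}

\begin{remark}
The discrepancy arises in Step 2 of the proof of \cite[Theorem 4.4]{Kim}. The limit of $\sigma_\varepsilon^{d+\alpha-2}\mathcal J_2$ computed there omits the contribution of the points $x_j$ with $j\neq i$. That contribution has order $\sigma_\varepsilon^{d+\alpha-1}$, so it tends to zero only when $d+\alpha>1$.
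\end{remark}

\section{Conclusion}
We have reproved Kim's attracting set theorem, and the theorems on global existence and convergence to critical points, under their original hypotheses. The proofs use only that $s_*$ has at most linear growth and is a smooth positive multiple of the gradient of a smooth positive function vanishing at infinity. The particular kernel matters for overfitting, where its scaling shows that $d+\alpha>1$ is the correct hypothesis. As in \cite{Kim}, the results concern the deterministic system and make no claim about the law of the samples generated with noise.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{Tattract}}\label{Pattract}
By \eqref{Ldot} we have $E=\{\dot L\leq0\}$, so the hypothesis reads
\begin{equation}\label{hyp}
\dot L>0\quad\mbox{on}\quad\Gamma\setminus A.
\end{equation}
As a path component of an open subset of $\R^d$, the set $\Gamma$ is open, and it is relatively closed in $\{L>a\}$. By Proposition \ref{Pbasic}, the sets
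\[
K_c:=\Gamma\cap\{L\geq c\},\qquad a<c<b,
\]
are therefore compact. Each of them contains $A$, and their union is $\Gamma$.

\medskip
$\bullet$ Step 1: The sets $\phi_t(K_c)$ decrease as $t\in\R$ increases.

\noindent{\it Proof of Step 1.}
By the group property, it suffices to show that $\phi_t(K_c)\subset K_c$ for $t>0$. Suppose that a trajectory starts in $K_c$ and is outside $K_c$ at a time $t>0$. Let $z$ be its position at the last time in $[0,t]$ at which it belongs to the closed set $K_c$. Either $L(z)>c$, or $L(z)=c$ and $\dot L(z)>0$ by \eqref{hyp}. In both cases, for a short time afterwards the trajectory satisfies $L>c$ and remains in the open set $\Gamma$. This contradicts the choice of the last time.

\medskip
$\bullet$ Step 2: $\bigcap_{t\in\R}\phi_t(K_c)=\Lambda$.

\noindent{\it Proof of Step 2.}
Call the intersection $S$. It is compact and invariant, and $\Lambda\subset S\subset\Gamma$. We may assume that $S\neq\varnothing$. Let $z$ minimize $L$ on $S$. The function $t\mapsto L(\phi_t(z))$ on $\R$ has a minimum at $t=0$, so $\dot L(z)=0$. By \eqref{hyp}, $z\in A$. Hence $L\geq L(z)\geq b$ on $S$, that is, $S\subset A$. Then $S=\phi_t(S)\subset\phi_t(A)$ for all $t$, and so $S\subset\Lambda$.

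\medskip
$\bullet$ Step 3: $\Lambda$ is a non-empty compact attracting set whose basin contains $\Gamma$.

\noindent{\it Proof of Step 3.}
By Step 2, $\Lambda$ is compact and invariant. Let $V\supset\Lambda$ be open and let $c\in(a,b)$. By Steps 1 and 2, the compact sets $\phi_t(K_c)\setminus V$ decrease and have empty intersection. One of them is thus empty, and
\begin{equation}\label{absorb}
\phi_t(K_c)\subset V\quad\mbox{for all large } t.
\end{equation}
Since some $K_c$ is non-empty, $V=\varnothing$ is impossible, so $\Lambda\neq\varnothing$. Now fix $c_0\in(a,b)$ and take the open set $U:=\Gamma\cap\{L>c_0\}$. From $\Lambda\subset U\subset K_{c_0}$ we get
\[
\Lambda\subset\phi_t(U)\subset\phi_t(K_{c_0}),\qquad t\in\R.
\]
So property (i) of Definition \ref{Dattract} follows from \eqref{absorb}, and property (ii) from Steps 1 and 2. Finally, each point of $\Gamma$ lies in some $K_c$, and its trajectory enters $U$ by \eqref{absorb} with $V=U$. \qed

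\subsection{Proof of Theorem \ref{Toverfit}}\label{Poverfit}
As $\mathcal X$ is finite, it suffices to find $\delta$ for one fixed $i$. Write $\sigma:=\sigma_\varepsilon$, and on the closed ball $B:=\{|z|\leq k\}$ define
\[
H_\sigma(z):=N\sigma^{n-2}L(x_i+\sigma z),\qquad G_\sigma:=\nabla H_\sigma.
\]
The point $x_i+\sigma z$ is an equilibrium of \eqref{train} if and only if $G_\sigma(z)=0$.

\medskip
$\bullet$ Step 1: As $\sigma\to0$, the field $G_\sigma$ converges in $C^1(B)$ to
\[
G(z):=-z\int_0^1v^{\frac n2-1}\ee^{-\frac{v|z|^2}{2}}dv.
\]

\noindent{\it Proof of Step 1.}
Let $F_\sigma(x)$ be the sum of the terms $j\neq i$ in \eqref{sum}. Substituting $v=\sigma^2u$ in the term $j=i$, we obtain
\[
G_\sigma(z)=-z\int_{\sigma^2/\sigma_T^2}^1v^{\frac n2-1}\ee^{-\frac{v|z|^2}{2}}dv+\sigma^{n-1}F_\sigma(x_i+\sigma z).
\]
The first term tends to $G$ in $C^1(B)$, because $v^{n/2-1}$ is integrable on $(0,1)$, while $z\ee^{-v|z|^2/2}$ and its $z$-derivative are bounded for $(v,z)\in[0,1]\times B$. For the second term, choose $r>0$ with $|x_i-x_j|\geq2r$ for all $j\neq i$. On $\{|x-x_i|\leq r\}$ we have
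\[
|F_\sigma|+|DF_\sigma|\leq C\int_{\sigma_T^{-2}}^\infty(1+u)u^{\frac n2-1}\ee^{-\frac{ur^2}{2}}du<\infty,
\]
with $C$ independent of $\sigma$. Since $n>1$, the second term tends to zero in $C^1(B)$.

\medskip
$\bullet$ Step 2: For small $\sigma$, the field $G_\sigma$ has exactly one zero in $B$. This zero is interior, and the corresponding equilibrium is exponentially stable.

\noindent{\it Proof of Step 2.}
Since $DG(0)=-\frac2nI$, there is $\rho\in(0,k)$ such that $DG$ is negative definite on $\{|z|\leq\rho\}$. Moreover, $\langle G(z),z\rangle<0$ for $z\neq0$. By Step 1 and compactness, there is $\delta\in(0,\sigma_T)$ such that for $\sigma<\delta$,
\[
DG_\sigma(z)\ \mbox{is negative definite for}\ |z|\leq\rho,\qquad
\langle G_\sigma(z),z\rangle<0\ \mbox{ for}\ \rho\leq|z|\leq k.
\]
By the second property, $G_\sigma$ has no zero with $\rho\leq|z|\leq k$, and the maximum of $H_\sigma$ on $\{|z|\leq\rho\}$ is attained at an interior point $\hat z$. By the first property, $H_\sigma$ is strictly concave on this ball, so $\hat z$ is its only critical point there.

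At $\hat x:=x_i+\sigma\hat z$ we have $\nabla L(\hat x)=0$, so $Ds_*(\hat x)=\operatorname{Hess}L(\hat x)/\tilde L(\hat x)$ is negative definite. Hence $\langle s_*(x),x-\hat x\rangle\leq-\gamma|x-\hat x|^2$ on a ball centered at $\hat x$, for some $\gamma>0$. Solutions starting in that ball satisfy $|x(t)-\hat x|\leq\ee^{-\gamma t}|x(0)-\hat x|$ for $t\geq0$. \qed

\subsection{Proof of Proposition \ref{Pcounter}}\label{Pcounterproof}
Define
\[
m:=\frac12\int_{\sigma_T^{-2}}^{4\sigma_T^{-2}}u^{\frac n2-1}\ee^{-4u}du>0,
\]
and choose $N$ with $(N-1)m>2k/n$. Let $x_1=0$, and let $x_2,\dots,x_N$ be distinct points of the segment $\{(r,0,\dots,0):1\leq r\leq2\}$. Suppose that $\sigma_\varepsilon\leq\min\{1,\frac{\sigma_T}{2},\frac1{2k}\}$ and $|x|<k\sigma_\varepsilon$, so that $|x|<\frac12$.

For $j\geq2$, the first coordinate of $x_j-x$ is at least $\frac12$, and $|x_j-x|^2/2\leq4$. So the first coordinate of the $j$th term of \eqref{sum} is at least $m$. The norm of the term $j=1$ is at most
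\[
k\sigma_\varepsilon\int_0^{\sigma_\varepsilon^{-2}}u^{\frac n2-1}du=\frac{2k}{n}\sigma_\varepsilon^{1-n}\leq\frac{2k}{n},
\]
where we used $0<n\leq1$. The first coordinate of $N\nabla L(x)$ is therefore at least $(N-1)m-2k/n>0$, and $x$ is not an equilibrium. \qed

\end{document}
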